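# A Statistical Characterization of Robust Copula Dependence among Semicontinuous Self-Equitable Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependence measure for ranking features should treat all forms of relationship alike, and it must be estimable. Ding, Dy, Li and Chang (2017) studied copula densities that are Lipschitz wherever they lie below a level $M>1$. Over this family the robust copula dependence (RCD) can be estimated, while mutual information cannot. They attributed the difference to robust-equitability: RCD equals $p$ whenever a proportion $p$ of singular signal is hidden in uniform noise.

We treat all symmetric, self-equitable, lower semicontinuous measures of bivariate dependence at once. We call a measure estimable if it has a uniformly consistent estimator for every Lipschitz constant. We prove that every estimable measure is robust-equitable up to a nondecreasing change of scale. For measures that are uniformly continuous in total variation, we determine the limiting minimax risk exactly. If smoothness is assumed only where the density is arbitrarily close to 1, the bounded estimable measures are exactly the continuous nondecreasing functions of RCD. On the original families, RCD is the unique normalized measure with the least sensitivity to contamination. We also give the corresponding classification for directed measures that are lower semicontinuous and uniformly continuous in total variation.

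**Keywords:** dependence measure, equitability, copula, minimax risk, feature ranking

## 1. Introduction

Filter methods for feature selection rank features by an estimate of their dependence on the response. The ranking is useful only if the measure is fair to different relationships and the estimate is close to the measure. Reshef et al. (2011) named the first requirement equitability. Kinney and Atwal (2014) formalized it as *self-equitability*: $D[X;Y]=D[f(X);Y]$ whenever $Y$ depends on $X$ only through $f(X)$. Mutual information (MI), maximal correlation and many other measures have this property.

To choose among them, Ding and Li (2013) and Ding et al. (2017) introduced *robust-equitability*. It asks for the value $p$ on every mixture of a proportion $p$ of singular signal with independent noise. The weak version allows any strictly monotone function of $p$. Among the $L_\alpha$ distances of the copula density from 1, they found that only $\alpha=1$ meets both requirements. This gives RCD, the total variation distance from independence (Silvey, 1964).

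They also proved that RCD can be uniformly consistently estimated when the copula density is smooth only where it is below a fixed level. MI and the distances with $\alpha>1$ cannot. They interpreted this failure as a consequence of not being robust-equitable.

These results leave two questions open. Is robust-equitability necessary for estimation? And does RCD stand out among self-equitable measures in general, or only among the $L_\alpha$ distances?

Other work on estimation mostly treats one functional at a time, such as entropy (Han et al., 2020) or MI (McAllester and Stratos, 2020). Donoho (1988) showed that semicontinuous functionals often allow only one-sided inference in unrestricted models. Bücher and Dette (2024) used shuffles to prove such impossibility results for the coefficient of Dette et al. (2013) and Chatterjee (2021). Kong (2026) studies general measures that obey the data processing inequality, but for exactly unbiased estimation on finite alphabets. These results do not identify the measures that remain estimable under partial smoothness.

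We answer both questions for symmetric, self-equitable, lower semicontinuous measures, with no assumption of convexity or of an integral form. Our contributions are:

1. a lower bound on the limiting minimax risk, which is exact under uniform continuity in total variation (Theorem 2);
2. a proof that estimability forces robust-equitability up to a nondecreasing change of scale (Theorem 3 and Corollary 4);
3. two characterizations of RCD, by the smoothness it needs and by its sensitivity to contamination (Theorems 5 and 6);
4. a classification without symmetry, under uniform continuity in total variation (Theorem 7).

Several ingredients are classical. Shuffles are dense among copulas (Brown, 1966; Mikusiński et al., 1992). Estimable functionals are continuous under setwise convergence of the sample distributions (Le Cam and Schwartz, 1960). Convex integral functionals detect oscillation except where the integrand is affine (Visintin, 1984). The main new step is a contingency table that refines both a given distribution and a noisy straight line, and that allows the two to be compared in both directions.

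Section 2 gives the definitions, and Section 3 states the main results. Section 4 applies them to familiar measures, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 2. Self-Equitable Measures and Contingency Tables

### 2.1 Regular Dependence Measures

We regard a copula $C$ as the law of a pair $(U,V)$ of uniform variables on $[0,1]$. We write $c$ for the density of its absolutely continuous part, and we identify an absolutely continuous copula with its density. Let $\Pi$ be the independence copula, $\Delta$ the uniform law on the diagonal, and $S_p=p\Delta+(1-p)\Pi$. Write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Definition 1** *A map $D$ from copulas to $[0,\infty]$ is* regular *if*

- *(S) it is unchanged when a measure-preserving bijection (modulo null sets) is applied to $U$ or to $V$;*
- *(L) it is lower semicontinuous under weak convergence.*

*It is* TV-continuous *if it is finite and $|D(C)-D(C')|\le\omega(\mathrm{TV}(C,C'))$ for a finite nondecreasing function $\omega$ with $\omega(0+)=0$. Its* calibration curve *is $\varphi(p)=D(S_p)$.*

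Every symmetric self-equitable measure satisfies (S). Condition (L) is a standard axiom (Borgonovo et al., 2025). Maximal correlation and the $f$-divergences from $\Pi$ are regular. So are

$$E_\gamma(C)=\sup_A\{C(A)-\gamma\Pi(A)\}=1-\int\min(c,\gamma),\qquad \mathrm{SEP}(C)=\min\{p:C\ge(1-p)\Pi\}.$$

The first is the hockey-stick divergence from independence (see Sason and Verdú, 2016), and the second is the separation distance. Note that $\mathrm{RCD}=E_1$ and $|E_\gamma-E_{\gamma'}|\le|\gamma-\gamma'|$.

A *channel* is a Markov kernel that preserves the uniform law and is applied to one coordinate. The following copulas are obtained from $C$ by channels:

- the dilution $(1-\theta)C+\theta\Pi$;
- the checkerboard $C^{[K]}$, which averages $C$ over the cells of the $K\times K$ grid;
- the smoothing $C^h$, which adds independent triangular noise on $[-h,h]$ to each coordinate, modulo 1. Its density is Lipschitz.

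**Lemma 1** *Let $D$ be regular.*

*(a) A channel cannot increase $D$.*

*(b) If $C_k$ is obtained from $C$ by channels and $C_k\to C$ weakly, then $D(C_k)\to D(C)$.*

*(c) The curve $\varphi$ is nondecreasing and left-continuous, and $D(C)\le\varphi(\mathrm{SEP}(C))$.*

*Proof.* Let $U'$ be the output of a channel applied to $U$. Every copula is a weak limit of laws of $(U,T_kU)$, with $T_k$ measure-preserving bijections (Mikusiński et al., 1992). Choose such $T_k$ for the law of $(U,U')$. For continuous $f$ and $g$, put $\bar g(U)=\mathbb E[g(V)\mid U]$. Approximating $\bar g$ in $L_1$ by continuous functions gives
$$\mathbb E f(T_kU)g(V)=\mathbb E f(T_kU)\bar g(U)\to\mathbb E f(U')\bar g(U)=\mathbb E f(U')g(V).$$
So (a) follows from (S) and (L), and (b) follows from (a) and (L).

For $p'<p$, the copula $S_{p'}$ is a dilution of $S_p$. This gives the first two claims of (c). Finally, the channel defined by a copula $C'$ turns $S_p$ into $pC'+(1-p)\Pi$. ∎

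### 2.2 Windows and Neutral Refinements

A *window* $W$ is an interval $[0,M)$ or $(m,M)$, with $0<m<M<\infty$. It specifies the density levels at which smoothness is assumed.

**Definition 2** *Let $\mathfrak C(W,L)$ be the family of copula densities that are continuous on $(0,1)^2$ and satisfy*
$$|c(z)-c(z')|\le L\|z-z'\|_1\quad\text{whenever }c(z),c(z')\in W.$$
*With $\hat D_n$ ranging over estimators based on $n$ independent observations, put*
$$R_W(D)=\sup_L\ \lim_{n\to\infty}\ \inf_{\hat D_n}\ \sup_{c\in\mathfrak C(W,L)}\mathbb E_c|\hat D_n-D(c)|.$$
*We call $D$* estimable on $W$ *if $R_W(D)=0$.*

The family of Ding et al. (2017) is $\mathfrak C([0,M),L)$ with $M>1$.

A *table* has finitely many rows and columns, with positive weights $\alpha_i$ and $\beta_j$ that each sum to 1. Its entries $c_{ij}\ge0$ satisfy $\sum_i\alpha_ic_{ij}=\sum_j\beta_jc_{ij}=1$. We identify it with the corresponding step-function copula density. By (S), the order of its rows and columns does not matter.

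A *refinement* $c'$ of $c$ is a table obtained by splitting rows and columns, so that each entry $c_{ij}$ becomes a block with weighted mean $c_{ij}$. Merging is a channel, so $D(c)\le D(c')$.

**Definition 3** *A refinement is* neutral *for $W$ if each block is constant, or has all entries at least $M$, or, when $W=(m,M)$, has all entries at most $m$. Put*
$$\Gamma_W(D)=\sup\{D(c')-D(c):\ c'\text{ is a neutral refinement of a table }c\text{ with }D(c)<\infty\}.$$

## 3. Statistical Estimation Errors

### 3.1 The Limiting Minimax Risk

The first theorem reduces the statistical problem to a question about finite tables.

**Theorem 2** *For every regular $D$ and every window $W$,*
$$R_W(D)\ge\tfrac12\Gamma_W(D).$$
*If $D$ is also TV-continuous, equality holds. In that case $D$ is estimable on $W$ if and only if neutral refinements leave it unchanged.*

The proof is in Appendix A. The lower bound uses only bounded densities and holds with known marginals. The upper bound uses only ranks.

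### 3.2 The Necessity of Robust-Equitability

An estimable measure is controlled by its values on a single noisy line.

**Theorem 3** *Let $D$ be regular, and let $W$ be a window with upper endpoint $M$. For every copula $C$,*
$$\varphi(E_M(C))\le D(C)+\Gamma_W(D).$$
*If $W=(m,M)$, then also*
$$D(C)\le\varphi(E_m(C))+\Gamma_W(D).$$
*In particular, if $D$ is estimable on $(m,M)$, then $\varphi(E_M)\le D\le\varphi(E_m)$.*

The bounds are attained by $D=E_M$ and $D=E_m$, respectively.

For feature ranking, suppose that $m<1<M$ and that two features differ in RCD by at least $M-m$. By Theorem 3, no regular measure that is estimable on $(m,M)$ can reverse their order.

**Corollary 4** *Let $D$ be regular and $M>1$. For every $p\in[0,1]$ and every singular copula $C_s$, the mixture $C=pC_s+(1-p)\Pi$ satisfies*
$$D(C)\le\varphi(p)\le D(C)+2R_{[0,M)}(D).$$
*Thus a measure that is estimable on $[0,M)$ takes the value $\varphi(p)$, whatever the shape of the signal.*

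*Among the regular robust-equitable measures that are estimable on $[0,M)$ for every $M>1$, RCD is the smallest and SEP is the largest.*

Both results are proved in Appendix B. They confirm the explanation proposed by Ding et al. (2017). If a regular measure scores two equally noisy singular signals differently, at least half of the difference persists as worst-case estimation error.

An estimable regular measure is therefore weakly robust-equitable as soon as it distinguishes all noise levels on a straight line. This proviso is needed, as $\min(\mathrm{RCD},1/2)$ shows.

### 3.3 Two Characterizations of RCD

Suppose that 1 is outside the closure of $W$. Then all tables with entries close enough to 1 are neutral refinements of $\Pi$. By Theorem 2, an estimable regular measure cannot distinguish them from independence. So a regular measure that characterizes independence needs a window that reaches the level 1. RCD needs only an arbitrarily small one, and this property determines it.

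**Theorem 5** *For a bounded regular measure $D$, the following are equivalent.*

*(a) $D$ is estimable on every window containing 1.*

*(b) $D$ is uniformly consistently estimable on every convex family of copulas on which RCD is.*

*(c) $D=\varphi(\mathrm{RCD})$, with $\varphi$ continuous and nondecreasing.*

The second characterization uses only the original families. Suppose that the observations come from an arbitrary law $P$ on the unit square with $\mathrm{TV}(P,C)\le\varepsilon$. Define the risk as in Definition 2, with the supremum also over $P$. Let $R^\varepsilon(D)$ be its supremum over the windows $[0,M)$ with $M>1$. The *sensitivity* of $D$ is
$$s(D)=\liminf_{\varepsilon\downarrow0}R^\varepsilon(D)/\varepsilon.$$

**Theorem 6** *If $D$ is regular, $D(\Pi)=0$ and $D(\Delta)=1$, then $s(D)\ge1$. Equality holds if and only if $D=\mathrm{RCD}$.*

The proofs are in Appendices C and D.

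### 3.4 Directed Measures

Some measures treat the response $V$ differently from the feature $U$, and satisfy (S) only for $U$. For them the role of RCD is played by its *profile*
$$r^C(v)=\int_0^1(1-c(u,v))_+\,du.$$
This is the total variation distance between the law of $U$ given $V=v$ and the uniform law. Its integral is RCD. Let $\mathcal R$ be the set of measurable functions $r:[0,1]\to[0,1]$, with the weak* topology of $L_\infty$.

**Theorem 7** *Let $D$ be TV-continuous, and let it satisfy (L), and (S) for $U$.*

*(a) If $D$ is estimable on $[0,M)$ for some $M>1$, then $D(pC_s+(1-p)\Pi)=\varphi(p)$ for every $p$ and every singular $C_s$.*

*(b) $D$ is estimable on every window containing 1 if and only if $D(C)=\Phi(r^C)$ for a nondecreasing continuous function $\Phi$ on $\mathcal R$.*

The proof is in Appendix E. By (a), no such measure can be estimable on $[0,M)$ and also equal 1 exactly when $V$ is a function of $U$. Indeed, it would equal 1 on the uniform law on the two diagonals. This applies to Chatterjee's coefficient $6\int(\partial_1C)^2-2$.

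## 4. Results for Common Dependence Measures

Let $f$ be convex and continuous on $[0,\infty)$, with $f(1)=0$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$. Put
$$D_f(C)=\int f(c)+f'(\infty)\Big(1-\int c\Big),$$
with the convention $\infty\cdot0=0$.

**Corollary 8** *For $M>1$,*
$$R_{[0,M)}(D_f)=\sup_{t>M}\frac{f(M)+f'(\infty)(t-M)-f(t)}{2t}.$$
*The risk vanishes if and only if $f$ is affine on $[M,\infty)$. If $D_f$ vanishes only at $\Pi$, the risk is finite if and only if $D_f$ is weakly robust-equitable.*

Appendix F proves this corollary and the second row of Table 1.

| Measure | $R_{[0,M)}$ |
|---|---|
| MI, and $CD_\alpha=\int\lvert c-1\rvert^\alpha$ with $\alpha>1$ | $\infty$ |
| $\sqrt{1-e^{-2\mathrm{MI}}}$, $\sqrt{CD_2/(1+CD_2)}$, maximal correlation | $1/2$ |
| Squared Hellinger distance $1-\int\sqrt c$ | $1/(8\sqrt M)$ |
| Coverage correlation (Yang et al., 2025) | $\sup_{t>M}\dfrac{e^{-M}-e^{-t}}{2(1-e^{-1})t}$ |
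| RCD, SEP | $0$ |

Table 1: Limiting minimax risks over the families of Ding et al. (2017).

In the second row, the constant estimator $1/2$ already attains the limiting risk. The third and fourth rows show that weak robust-equitability is not sufficient for uniform consistency.

## 5. Conclusions and Discussions

Robust-equitability was proposed as a fairness requirement. For regular measures it is also forced, up to a nondecreasing change of scale, by estimability over the families for which it was introduced. RCD is not the only regular measure with both properties. It is, however, the smallest robust-equitable one that is estimable for every $M>1$, and the only normalized one with sensitivity 1. Up to scale, it is also the only bounded one that needs smoothness at the level of independence alone.

These results concern uniform consistency for two variables, in the worst case over the Lipschitz constant. They do not compare convergence rates on globally smooth families, where other measures may be preferable.

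## Appendix A. Proof of Theorem 2

We use the following form of the argument of Le Cam and Schwartz (1960).

**Lemma 9** *Let $c_0,c_1,\dots$ be uniformly bounded copula densities such that $c_k\to c_0$ weak\* and $D(c_0)<\infty$. For every $n$ and every estimator,*
$$\sup_{k\ge0}\mathbb E_{c_k}|\hat D_n-D(c_k)|\ge\tfrac12\limsup_k|D(c_k)-D(c_0)|.$$

*Proof.* The densities $c_k^{\otimes n}$ are uniformly bounded, and their integrals over product sets converge. Hence $\mathbb E_{c_k}T\to\mathbb E_{c_0}T$ for every bounded measurable $T$.

Suppose that $D(c_k)\ge t>D(c_0)$ for infinitely many $k$. Let $T$ be $\hat D_n$ clipped to $[D(c_0),t]$. For those $k$, the risks at $c_0$ and $c_k$ sum to at least
$$\mathbb E_{c_0}T-D(c_0)+t-\mathbb E_{c_k}T,$$
which tends to $t-D(c_0)$. The case $D(c_k)\le t<D(c_0)$ is symmetric. ∎

### A.1 The Lower Bound

Let $c'$ be a neutral refinement of $c$, and let $D(c)<t<D(c')$. Denote the rows and columns of $c'$ by $x$ and $y$, with weights $\alpha_x$ and $\beta_y$. Let $i(x)$ and $j(y)$ be the row and column of $c$ that contain them.

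Fix $\eta\in(0,1)$. Let $I_i$ be the central subinterval of row $i$ with length $(1-\eta)\alpha_i$, and define $J_j$ similarly. For small $h$, the Lipschitz density $c_0=c^h$ equals $c_{ij}$ on $I_i\times J_j$. Let $L$ be its Lipschitz constant. By Lemma 1, $D(c_0)\le D(c)$.

Let $\tau:[0,1]\to[0,1]$ be a trapezoid that vanishes at both ends and equals 1 on an interval of length $1-\eta$. Put $\kappa=\int\tau$. Cut $I_i$ into $k$ equal pieces. Cut each piece into intervals labelled by the rows $x$ with $i(x)=i$, with lengths proportional to $\alpha_x$. Let $f_x^k$ be a copy of $\tau$, stretched horizontally to fit, on each interval labelled $x$, and zero elsewhere. Then
$$\int f_x^k=\kappa(1-\eta)\alpha_x,\qquad f^k_x\to\kappa\frac{\alpha_x}{\alpha_{i(x)}}1_{I_{i(x)}}\quad\text{weak*}.$$
Define $g_y^k$ in the same way for the columns, and put
$$c_k(u,v)=c_0(u,v)+\sum_{x,y}\big(c'_{xy}-c_{i(x)j(y)}\big)f_x^k(u)g_y^k(v).$$

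Both $c$ and $c'$ are tables, so the sum has zero marginals. Each block of $c'$ has mean $c_{ij}$, so the sum tends to zero weak*.

At each point at most one term of the sum is nonzero. Where a term is nonzero, $c_k$ lies between $c_{ij}$ and an entry of a nonconstant block. By neutrality these two numbers lie outside $W$, on the same side. Thus $0\le c_k\le B:=\max c'$, and $c_k=c_0$ wherever $c_k\in W$. The same holds for convex combinations of $c_0,c_1,\dots$. Hence

$$\text{the convex hull of }\{c_k:k\ge0\}\text{ lies in }\mathfrak C(W,L).\tag{1}$$

The set $\{f_x^k=1\}$ has length $(1-\eta)^2\alpha_x$, and $c_k=c'_{xy}$ on $\{f_x^k=1\}\times\{g_y^k=1\}$. Interval exchanges in the two coordinates move these sets into the corresponding rows and columns of $c'$. The rearranged density agrees with $c'$ on an area of at least $(1-\eta)^4$. It is therefore within $4\eta B$ of $c'$ in total variation.

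By (S) and (L), we can choose $\eta$ so that $D(c_k)>t$ for all $k\ge1$. Lemma 9 now gives a risk of at least $(t-D(c))/2$ for every $n$. Taking suprema proves the lower bound.

### A.2 The Upper Bound

Let $D$ be TV-continuous, and hence bounded. For small $\rho>0$, let $W_\rho$ be $[0,M-\rho)$ or $(m+\rho,M-\rho)$, according to the type of $W$.

**Step 1: $R_W\le\Gamma_{W_\rho}/2$.** Fix $L$ and $0<\theta\le\rho/(2M+4)$. Choose $k$ with $2L/k\le\rho/2$. Choose a multiple $K$ of $k$ such that $\delta=2L/K$ satisfies $2k\delta\le\theta$.

Let $c\in\mathfrak C(W,L)$. By the intermediate value theorem along segments, $c$ clipped to the closure of $W$ is $L$-Lipschitz. Call an open cell of the $k$-grid *tame* if $c$ maps it into $W$, and *wild* otherwise. On a wild cell, either $c\ge M-\rho/2$ throughout, or $W=(m,M)$ and $c\le m+\rho/2$ throughout.

Let $K'$ be a multiple of $K$. On tame cells, $|c^{[K']}-c^{[K]}|\le\delta$. Let $g$ equal $c^{[K']}-c^{[K]}$ on wild cells and zero elsewhere. The function $a(u)=\int g(u,v)\,dv$ has three properties:

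- $|a|\le\delta$, because $c^{[K']}-c^{[K]}$ has zero marginals;
- it has mean zero on each interval of the $K$-grid;
- it vanishes on rows of the $k$-grid that contain no wild cell.

In every other row of the $k$-grid, choose one wild cell and subtract $k\,a(u)$ from $g$ there. This removes the row integrals. It changes neither the column integrals nor the means over $K$-cells. Correct the columns in the same way, and call the result $\tilde g$.

Then $\tilde g$ is supported on wild cells, has zero marginals, and has mean zero on each $K$-cell. Moreover,
$$|c^{[K]}+\tilde g-c^{[K']}|\le2k\delta\le\theta.$$
Put $q=(1-\theta)c^{[K]}+\theta$ and $q'=q+(1-\theta)\tilde g$. Then $q'\ge0$, so $q'$ is a refinement of the table $q$. On each wild cell, either $q'\ge M-\rho$ throughout or $q'\le m+\rho$ throughout. So the refinement is neutral for $W_\rho$. Also $\mathrm{TV}(q',c^{[K']})\le2\theta$ and $D(q)\le D(c^{[K]})$. Letting $K'\to\infty$ and using Lemma 1 gives
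$$D(c^{[K]})\le D(c)\le D(c^{[K]})+\Gamma_{W_\rho}+\omega(2\theta).$$

Spread the mass of each observation uniformly over its rank square of side $1/n$. Let $\hat c^{[K]}$ be the $K$-checkerboard of the resulting copula. Empirical distribution functions converge uniformly over all laws, so $\mathbb E\,\mathrm{TV}(\hat c^{[K]},c^{[K]})\to0$ uniformly in $c$. The estimator $D(\hat c^{[K]})+\Gamma_{W_\rho}/2$ therefore has limiting risk at most $\Gamma_{W_\rho}/2+\omega(2\theta)$. Let $\theta\to0$.

**Step 2: $\limsup_{\rho\to0}\Gamma_{W_\rho}\le\Gamma_W$.** Choose a rational $\sigma\in[1-2\rho/M,\,1-\rho/M]$. Let $(s_{ab})$ be a circulant 0–1 matrix with mean $\sigma$. Put $\mu=m/(m+\rho)$, or $\mu=1$ if $W=[0,M)$.

Let $c'$ be a refinement of $c$ that is neutral for $W_\rho$. Call a nonconstant block high or low according to its side of the window. Define
$$t^{ij}_{ab}=\begin{cases}s_{ab}/\sigma&\text{if block }(i,j)\text{ is high},\\ \mu s_{ab}+\frac{1-\mu\sigma}{1-\sigma}(1-s_{ab})&\text{if it is low},\\ 1&\text{if it is constant}.\end{cases}$$
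Each matrix $t^{ij}$ has all row and column means equal to 1. Attach uniform labels $a$ and $b$ to the rows and columns. With $i=i(x)$ and $j=j(y)$, set
$$q_{(i,a),(j,b)}=c_{ij}t^{ij}_{ab},\qquad q'_{(x,a),(y,b)}=c_{ij}t^{ij}_{ab}+\mu s_{ab}(c'_{xy}-c_{ij}).$$
We have $q\ge\mu s\,c$ and $q'\ge\mu s\,c'$ entrywise. Both are tables, and $q'$ refines $q$.

Nonconstant blocks of $q'$ occur only where $s_{ab}=1$. In a high block the entries are $\mu c'_{xy}+(1/\sigma-\mu)c_{ij}\ge(M-\rho)/\sigma\ge M$. In a low block they are $\mu c'_{xy}\le m$. So this refinement is neutral for $W$.

The entrywise bounds show that $\mathrm{TV}(q,c)$ and $\mathrm{TV}(q',c')$ are at most $1-\mu\sigma$. Hence $\Gamma_{W_\rho}\le\Gamma_W+2\omega(1-\mu\sigma)$, and $\mu\sigma\to1$ as $\rho\to0$. ∎

## Appendix B. Proofs of Theorem 3 and Corollary 4

Write $\Gamma=\Gamma_W(D)$. First let $c$ be a table. Fix $\gamma>0$ and put $p=E_\gamma(c)$. Attach uniform labels $a,b\in\{1,\dots,N\}$ to the rows and columns, and define
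$$Q^\gamma_{(i,a),(j,b)}=\min(c_{ij},\gamma)+N1_{\{a=b\}}(c_{ij}-\gamma)_+.\tag{2}$$
Averaging over $(a,b)$ gives $c$. Averaging over $(i,j)$ gives $1-p+pN1_{\{a=b\}}$, which is $S_p^{[N]}$. Every row and column of $Q^\gamma$ has mean 1. So $Q^\gamma$ is a table that refines both $c$ and $S_p^{[N]}$.

**The first inequality.** Take $\gamma=M$. As a refinement of $c$, the table $Q^M$ is neutral: block $(i,j)$ is constant if $c_{ij}\le M$, and otherwise its entries are at least $M$. Therefore
$$D(S_p^{[N]})\le D(Q^M)\le D(c)+\Gamma.$$
The left side tends to $\varphi(p)$ as $N\to\infty$.

**The second inequality.** Take $\gamma=m$. If $p=0$, then $c\le m$. So $c$ is a neutral refinement of the one-cell table $\Pi$, and the claim follows.

If $p>0$, fix $\theta\in(0,1)$. Consider the table $Q=(1-\theta)Q^m+\theta S_p^{[N]}$, where the second term depends only on $(a,b)$. It refines both $S_p^{[N]}$ and $(1-\theta)c+\theta$.

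Regard $Q$ as a refinement of $S_p^{[N]}$. The blocks with $a\ne b$ have entries at most $m$, because $1-p=\int\min(c,m)\le m$. The blocks with $a=b$ have entries at least $\theta pN$, which exceeds $M$ for large $N$. The refinement is then neutral, so
$$D((1-\theta)c+\theta)\le D(Q)\le D(S_p^{[N]})+\Gamma\le\varphi(p)+\Gamma.$$
Let $\theta\to0$ and use (L).

**General copulas.** Apply both inequalities to $C^{[K]}$. By Lemma 1, $D(C^{[K]})\to D(C)$, and $E_\gamma(C^{[K]})\to E_\gamma(C)$ from below. Since $\varphi$ is nondecreasing and left-continuous, both inequalities pass to the limit. If $D$ is estimable, then $\Gamma=0$ by Theorem 2. This proves Theorem 3.

**The corollary.** The mixture $C$ has $E_M(C)=\mathrm{SEP}(C)=p$. So its displayed bounds follow from Lemma 1(c), Theorem 3 and $\Gamma\le2R_W$.

If $D$ is robust-equitable, then $\varphi(p)=p$. If it is also estimable for every $M>1$, then $E_M\le D\le\mathrm{SEP}$ for every such $M$. Letting $M\downarrow1$ gives $\mathrm{RCD}\le D\le\mathrm{SEP}$.

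Both extremes are regular and robust-equitable. To see that they are estimable, take $2L/K<M-1$. On any $K$-cell containing a point with $c\le1$, the oscillation of $c$ is at most $2L/K$. The other cells affect neither $\mathrm{RCD}(c)=\int(1-c)_+$ nor $\mathrm{SEP}(c)=1-\inf c$. So for either measure,
$$|D(c)-D(c^{[K]})|\le2L/K.\tag{3}$$
Both are continuous functions of a $K\times K$ table, and that table can be estimated uniformly. ∎

## Appendix C. Proof of Theorem 5

If $1\in W$, then $(1-t)_+$ is affine on each component of $[0,\infty)\setminus W$. Hence $\Gamma_W(\mathrm{RCD})=0$, and RCD is estimable on $W$ by Theorem 2. A continuous function on $[0,1]$ is uniformly continuous, so (c) implies (a) and (b).

Now assume (a) or (b), and let $W=(1-\delta,1+\delta)$. In either case, $D$ is uniformly consistently estimable on every convex subfamily of $\mathfrak C(W,L)$. By (1), the argument of Appendix A.1 gives $\Gamma_W(D)=0$. Apply Theorem 3 and let $\delta\to0$:
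$$\varphi(\mathrm{RCD}(C))\le D(C)\le\varphi(\mathrm{RCD}(C)+),$$
where $\varphi(p+)$ is the right limit and $\varphi(1+)=\varphi(1)$.

It remains to exclude a jump $\varphi(p+)>\varphi(p)$ with $p<1$. Choose $h$ so that $\mathrm{RCD}(\Delta^h)>p$, and put $C_t=t\Delta^h+(1-t)\Pi$. This segment is a convex subfamily of some $\mathfrak C(W,L)$. The mean of a bounded estimator under $C_t$ is a polynomial in $t$. So $t\mapsto D(C_t)$ is a uniform limit of polynomials, and is continuous.

On the other hand, $\mathrm{RCD}(C_t)=t\,\mathrm{RCD}(\Delta^h)$. Put $t_0=p/\mathrm{RCD}(\Delta^h)$. Then $D(C_t)\ge\varphi(p+)$ for $t>t_0$, while $D(C_t)\le\varphi(p)$ for $t<t_0$ and for $t=0$. This contradicts continuity. ∎

## Appendix D. Proof of Theorem 6

We use the two-point argument from robust statistics (Donoho and Liu, 1988). We may assume that $s=s(D)$ is finite.

Take two Lipschitz copula densities at total variation distance $d$. Divide the segment between them into $\lceil d/(2\varepsilon)\rceil$ equal steps. The midpoint of each step is within $\varepsilon$ of both ends. So $D$ changes by at most $2R^\varepsilon(D)$ over each step. Summing, and letting $\varepsilon\to0$ along a sequence that attains the lower limit, gives
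$$|D(C)-D(C')|\le s\,\mathrm{TV}(C,C').$$
Smoothing does not increase total variation distance. By Lemma 1(b), this inequality therefore holds for all copulas. The pair $\Pi,\Delta$ shows that $s\ge1$.

Suppose that $s=1$. Comparison with $\Pi$ gives $D\le\mathrm{RCD}$. Comparison of $S_p$ with $\Delta$ gives $\varphi(p)\ge p$. Also $R_{[0,M)}(D)\le\inf_\varepsilon R^\varepsilon(D)=0$ for every $M>1$. Theorems 2 and 3 then give $D\ge\varphi(E_M)\ge E_M$. Letting $M\downarrow1$ yields $D=\mathrm{RCD}$.

Conversely, estimate RCD by the total variation distance from $\Pi$ of the $K\times K$ histogram of the observations. By (3), its limiting risk is at most $\varepsilon+2L/K$ for large $K$. Hence $R^\varepsilon(\mathrm{RCD})\le\varepsilon$. ∎

## Appendix E. Proof of Theorem 7

Lemma 1(a) and (b) remain valid for channels applied to $U$.

Appendix A.1 remains valid for refinements that split only rows, with two changes. Use the fixed functions $g_y^1$ for the columns, which then need no rearrangement. Replace $D(c_0)\le D(c)$ by $D(c_0)\le D(c)+\omega(\mathrm{TV}(c^h,c))$, and take $h$ small. Consequently, **if $D$ is estimable on $W$, neutral row refinements leave it unchanged.**

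**Step 1: a model for each profile.** For $r\in\mathcal R$ with $\bar r=\int r>0$, let $F$ be the distribution function with density $r/\bar r$. Define the copula
$$S_r=(1-r(v))\,du\,dv+r(v)\,\delta_{F(v)}(du)\,dv.$$
For $r=0$, put $S_r=\Pi$. Let $\Phi(r)=D(S_r)$. For the constant function $p$, this equals $\varphi(p)$.

We claim that
$$C\ge(1-r(v))\,du\,dv\quad\Longrightarrow\quad D(C)\le\Phi(r).\tag{4}$$
This is trivial if $\bar r=0$. Otherwise the difference $G=C-(1-r(v))\,du\,dv$ has marginals $\bar r\,du$ and $r(v)\,dv$. Apply to $S_r$ the channel that replaces $u$ by a draw from $G(\cdot\mid v=F^{-1}(u))$. It preserves the first term of $S_r$ and turns the second into $G$. This proves (4), and (4) shows that $\Phi$ is nondecreasing.

Next let $r'\le r$ with $\bar r>0$. The measure $(\bar r'/\bar r)\,r'(v)\,\delta_{F(v)}(du)\,dv$ has marginals at most $\bar r'\,du$ and $r'(v)\,dv$. Add a product measure to reach these marginals, and then add $(1-r'(v))\,du\,dv$. By (4), the resulting copula has $D\le\Phi(r')$. It shares with $S_r$ a mass of at least
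$$1-\bar r+(\bar r')^2/\bar r\ge1-2(\bar r-\bar r').$$
Comparing two arbitrary profiles with their minimum now gives
$$|\Phi(r)-\Phi(r')|\le\omega(2\|r-r'\|_1).\tag{5}$$

**Step 2: bounds by profiles.** Put $r^C_\gamma(v)=1-\int\min(c(u,v),\gamma)\,du$, so that $r_1^C=r^C$. Suppose that $D$ is estimable on $W$. We show that
$$\Phi(r_M^C)\le D(C),\qquad\text{and}\qquad D(C)\le\Phi(r_m^C)\ \text{ if }W=(m,M)\text{ with }m<1.\tag{6}$$

Let $c$ be a table, and let $r=r^c_\gamma$ take the value $r_j$ on column $j$. Divide that column into $N$ equal adjacent intervals $(j,b)$, which does not change the copula. Then (2) is a row refinement of $c$. Averaging it over $i$ gives the table
$$T_{a,(j,b)}=1-r_j+Nr_j1_{\{a=b\}}.\tag{7}$$

For $\gamma=M$, the refinement is neutral, so $D(T)\le D(c)$. If $\bar r=0$, this proves the first bound. Otherwise put $\pi_l=\beta_lr_l/\bar r$. Split row $a$ of $T$ into rows $(l,a)$ of weight $\pi_l/N$, for those $l$ with $r_l>0$. Give them the entries
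$$1-r_j+Nr_j1_{\{a=b\}}\big(\theta+(1-\theta)1_{\{l=j\}}/\pi_l\big),\qquad\theta=N^{-1/2}.$$
Each row has mean 1, and averaging over $l$ returns $T$. Nonconstant blocks have $r_j>0$ and entries at least $\sqrt N r_j$. So this refinement is neutral for large $N$.

In lexicographic order, row $(l,a)$ is the image under $F$ of column $(l,a)$. These tables therefore converge weakly to $S_r$, and (L) gives $\Phi(r)\le D(c)$.

For $\gamma=m<1$, we have $r_j\ge1-m>0$. Fix $\theta\in(0,1)$. The table $(1-\theta)Q^m+\theta T$ is a row refinement of $T$. Its entries are at most $m$ when $a\ne b$, and at least $\theta Nr_j$ when $a=b$. So it is neutral for large $N$. Averaging it over $a$ gives $(1-\theta)c+\theta$. By (4),
$$D((1-\theta)c+\theta)\le D(T)\le\Phi(r).$$
Letting $\theta\to0$ proves (6) for tables.

An absolutely continuous copula is the total variation limit of its checkerboards, whose profiles converge in $L_1$. So (6) extends to it by (5) and TV-continuity.

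For general $C$, average $U$ over dyadic intervals. The resulting copulas are absolutely continuous, and their $D$-values tend to $D(C)$. Their densities converge to $c$ almost everywhere, by differentiation of the conditional laws. Their profiles therefore converge in $L_1$. This proves (6).

For a singular mixture, $r_M^C=p$ when $M>1$. So (4) and (6) prove part (a).

If $D$ is estimable on every window containing 1, use $|r^C_{1\pm\delta}-r^C|\le\delta$. Then (5) and (6) give $D(C)=\Phi(r^C)$.

**Step 3: weak\* continuity.** Keep this assumption, and let $r_k\to r$ weak*. We first simplify the sequence.

Take a step function $r'\in\mathcal R$ close to $r$ in $L_1$. Replace $r_k$ by $r_kr'/r$ where $r'<r$, and by $1-(1-r_k)(1-r')/(1-r)$ where $r'>r$. The new sequence tends to $r'$ weak*. Its $L_1$ distance from $r_k$ tends to $\|r-r'\|_1$. We can also shrink all values slightly toward $1/2$ and approximate the terms by continuous functions. By (5), we may thus assume that $r$ is a step function, that each $r_k$ is continuous, and that all values lie in $[\zeta,1-\zeta]$ for some $\zeta>0$.

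Let $T$ be the table (7) for $r$, with $N\ge2$. Apply the construction of Appendix A.1 to the trivial refinement of $T$, with one piece per interval. It gives $c_0=T^h$ and trapezoids $f_a$ and $g_{jb}$. Let $\mu_{kjb}$ be the $g_{jb}$-weighted mean of $r_k$, which tends to the value of $r$ on column $j$. Put
$$c_k=c_0+\sum_{a,j,b}(N1_{\{a=b\}}-1)f_a(u)g_{jb}(v)\big(r_k(v)-\mu_{kjb}\big).$$

The sum has zero marginals and tends to zero weak*. For large $k$, wherever it is nonzero, $c_k=1+(N1_{\{a=b\}}-1)w$ with $\zeta/2\le w\le1$. So these $c_k$ are uniformly bounded members of a single family $\mathfrak C((1-\zeta/2,1+\zeta/2),L)$ that contains $c_0$. Lemma 9 gives $D(c_k)\to D(c_0)$.

On a set of area at least $1-1/N-4\eta$, we have $(1-c_k)_+=r_k(v)+o(1)$ uniformly, and $(1-c_0)_+=r(v)$. Hence $\|r^{c_k}-r_k\|_1$ and $\|r^{c_0}-r\|_1$ are at most $1/N+4\eta+o(1)$. Use (5), and let $N\to\infty$ and $\eta\to0$. We obtain $\Phi(r_k)\to\Phi(r)$.

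**Step 4: the converse.** Suppose that $D(C)=\Phi(r^C)$ with $\Phi$ continuous. Let $1\in W$ and $c\in\mathfrak C(W,L)$. For large $K$, on each $K$-cell either $c-1$ has constant sign or $|c-1|\le2L/K$. The means of $r^c$ and $r^{c^{[K]}}$ over each grid interval therefore differ by at most $2L/K$.

So the difference of these profiles tends to zero weak*, uniformly in $c$. Since $\mathcal R$ is compact, $\Phi$ is uniformly continuous. Hence $D(c^{[K]})\to D(c)$ uniformly. The estimator $D(\hat c^{[K]})$ from Appendix A.2 completes the proof. ∎

## Appendix F. Proofs of Corollary 8 and Table 1

For rational $t>M$, take a circulant table with entries 0 and $t$. The entry $t$ occupies an area of $1/t$. As $N\to\infty$, the neutral refinement $Q^M$ increases $D_f$ by an amount that tends to
$$\{f(M)+f'(\infty)(t-M)-f(t)\}/t.$$
By Theorem 2 this proves the lower bound, and it settles the case $f'(\infty)=\infty$.

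Otherwise $\psi(t)=f(t)-f'(\infty)t$ is convex and nonincreasing, and $D_f=f'(\infty)+\int\psi(c)$. We have $|\psi(s)-\psi(t)|\le\psi(0)-\psi(|s-t|)$, and the right side is concave in $|s-t|$. By Jensen's inequality, $D_f$ is TV-continuous. For any neutral refinement,
$$D_f(c')-D_f(c)\le\int_{\{c>M\}}\{\psi(M)-\psi(c)\}\le\sup_{t>M}\frac{\psi(M)-\psi(t)}t,$$
since $\int c=1$. Theorem 2 gives the formula. The supremum is at most $|\psi'(M+)|$, and it vanishes exactly when $\psi$ is constant on $[M,\infty)$.

On singular mixtures, $D_f=f(1-p)+pf'(\infty)$. If $f'(\infty)=\infty$, this is infinite for all $p>0$. Otherwise it is a finite convex function of $p$ that vanishes at 0. If it is positive for $p>0$, it is strictly increasing. This proves Corollary 8.

The three measures in the second row of Table 1 take values in $[0,1]$, so their risks are at most $1/2$. By Theorems 2 and 3, it suffices to find tables with $\varphi(E_M(c))-D(c)\to1$.

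For the first two measures, $\varphi(p)=1$ for every $p>0$. Take the $2\times2$ table with both weight vectors equal to $(\delta,1-\delta)$ and with $c_{11}=M+1$. It has $E_M>0$, while MI and $CD_2$ tend to zero with $\delta$.

For maximal correlation, $\varphi(p)=p$. Let $q>M$ be prime. Take the points of $\mathbb F_q^2$ as rows and the nonvertical lines as columns, with uniform weights. Put the entry $q$ at each incidence and 0 elsewhere. Then $E_M=1-M/q$.

The incidence matrix $A$ satisfies $AA^{\mathsf T}=qI+J-B$. Here $J$ is the all-ones matrix, and $B$ indicates pairs of points with the same first coordinate. On vectors with mean zero, its eigenvalues are 0 and $q$. The conditional expectation operator is $A/q$, so the maximal correlation is $q^{-1/2}$. Let $q\to\infty$. ∎
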